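# On the Number of Learners Needed for Extended Pattern Languages and Their Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal-free extended pattern languages are known to be non-learnable in the limit over two letters and learnable over three or more. We show that both facts are instances of one formula. Over $q\ge2$ letters, the unions of at most $k$ such languages can be identified from positive data by a team of $\ell$ learners if and only if $\ell(q-2)\ge k$. The lower bound applies even to non-computable learners that may err on finitely many words. It remains valid for the languages lying between any two terminal-free languages $L(\beta)\subsetneq L(\alpha)$. Over two letters it follows that a subclass defined by finitely many inclusion conditions is learnable only if it is finite.

We also determine worst-case telltale sizes, and we extend the formula to patterns with terminals, where $q$ counts the letters that may not occur in patterns.

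## 1 Introduction

Pattern languages are a standard test case for identification in the limit from positive data ([Gol67]). If variables must be replaced by non-empty words, these languages are learnable ([Ang80]), and so are their unions of bounded size ([Wri89]). The *extended* (or *erasing*) pattern languages, which admit empty substitutions, behave differently. They are learnable over unary and infinite alphabets ([Mit98]), but Reidenbach proved in [Rei02] that over two letters even the terminal-free ones are not. He later showed that the terminal-free class is learnable over every larger alphabet ([Rei04a]), whereas the full class is not learnable over three or four letters ([Rei04b], see also [Rei08]). The sizes two, three and four are still the negative cases reported in [MZ26].

For terminal-free patterns, non-learnability thus looks like an accident caused by one alphabet size and some particular patterns. The present paper removes both limitations. We measure the difficulty of a class by the least size of a *team* of learners such that every language is identified by some member ([Smi82]). For unions of at most $k$ terminal-free extended pattern languages over $q\ge2$ letters, our main result (Theorem 3) states that this size is exactly

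$$\left\lceil \frac{k}{q-2}\right\rceil ,$$

to be read as infinity for $q=2$. In particular, one learner suffices if and only if $q\ge k+2$. The theorems of [Rei02] and [Rei04a] are the case of one pattern and one learner.

Moreover, the same team size is needed if the target is promised to lie between two given terminal-free languages $L(\beta)\subsetneq L(\alpha)$. This strengthens the theorem of [Rei02] already in its own setting $k=1$, $q=2$: *every* non-trivial interval of the inclusion order is non-learnable. The reason is that each interval contains a copy of the whole class.

We build on several earlier ideas. Substitutions made of many distinct segments go back to [JSSY95]. Marking a variable by a unique letter, and characterizing telltales in these terms, are due to Reidenbach ([Rei02], [Rei04a], [Rei08]), as is the use of products of squares. Lemma 6 is in the spirit of the unambiguous morphisms of [FRS06]. Our lower bound iterates the locking sequence argument of [BB75]. A general characterization of learning with lists by iterated telltales is given in [CPT25], and self-similar intervals are known for the homomorphism order of graphs ([FHLN17]). The main new steps are the embedding into intervals (Lemma 7) and the two matching counts in Theorem 1 and Lemma 9.

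## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $X$ an infinite set of variables. We fix a set $\Gamma\subseteq\Sigma$ of letters admitted as terminals, and we put $\Delta:=\Sigma\setminus\Gamma$ and $q:=|\Delta|$. Unless stated otherwise, $q\ge2$ and $\mathtt a,\mathtt b$ are distinct letters of $\Delta$. In the *terminal-free* case $\Gamma=\emptyset$ we have $q=|\Sigma|$. We write $e$ for the empty word, $|w|_c$ for the number of occurrences of a symbol $c$ in $w$, and $\subset$ for proper inclusion.

A *pattern* is a non-empty word $\alpha$ over $\Gamma\cup X$, and $\mathrm{var}(\alpha)$ is its set of variables. All morphisms fix the letters of $\Sigma$. A *substitution* is a morphism that maps the variables into $\Sigma^*$. The language $L(\alpha)=L_\Sigma(\alpha)$ consists of the images of $\alpha$ under all substitutions. For a finite set $P$ of patterns let $L(P):=\bigcup_{\alpha\in P}L(\alpha)$. We study the classes

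$$\mathcal U_k(\Sigma,\Gamma):=\{L(P)\mid 1\le|P|\le k\}$$

and abbreviate $\mathcal U_k(\Sigma,\emptyset)$ by $\mathcal U_k$. Terminal-free patterns with $L(\beta)\subset L(\alpha)$ define the *interval*

$$\mathcal U_k[\beta,\alpha]:=\{K\in\mathcal U_k\mid L(\beta)\subseteq K\subseteq L(\alpha)\}.$$

The following criterion is from [JSSY95] for terminal-free patterns and from [OU97] in general. It uses the assumption $q\ge2$.

**Fact 1.** *$L(\beta)\subseteq L(\alpha)$ if and only if $\phi(\alpha)=\beta$ for some morphism $\phi$. In particular, inclusion is decidable.*

A pattern is *succinct* if no shorter pattern generates its language. We need a known characterization (cf. [Rei08]), and we include the short argument.

**Fact 2.** *A pattern $\alpha$ is succinct if and only if every morphism $\psi$ with $\psi(\alpha)=\alpha$ is the identity on $\mathrm{var}(\alpha)$.*

*Proof.* Let $\psi(\alpha)=\alpha$. If $\psi$ erases a variable of $\alpha$, deleting this variable gives a shorter pattern with the same language. Otherwise all images have length one, and $\psi$ is the identity. Conversely, suppose that only the identity fixes $\alpha$, and let $L(\beta)=L(\alpha)$. By Fact 1 there are morphisms with $\phi(\alpha)=\beta$ and $\psi(\beta)=\alpha$. Then $\psi\circ\phi$ is the identity, so $\phi$ erases nothing and $|\beta|\ge|\alpha|$. □

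A *text* for a language $K$ is an infinite sequence whose set of members is $K$. A *strategy* is a computable map from finite sequences of words to finite sets of patterns. It *identifies* $K$ if, on every text for $K$, its outputs converge to some $P$ with $L(P)=K$. A class is *learnable* if one strategy identifies all its languages. A *team* of strategies identifies a class if each language of the class is identified by some member.

Our lower bounds concern a more liberal model. An *$\ell$-list learner* is any map, computable or not, from finite sequences of words to sets of at most $\ell$ arbitrary languages. It *succeeds* on a class if, on every text for every language $K$ of the class, all but finitely many of its outputs contain a *finite variant* of $K$, that is, a language differing from $K$ in finitely many words. A team of $\ell$ strategies identifying a class yields such a learner.

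A *telltale* for $K$ in a class $\mathcal L$ is a finite set $T\subseteq K$ such that no $K'\in\mathcal L$ satisfies $T\subseteq K'\subset K$.

**Fact 3** ([Ang80]). *An effectively indexed class of non-empty languages with uniformly decidable membership is learnable if and only if a telltale for each language can be enumerated uniformly from its index.*

## 3 Anchors and Marked Variables

This section provides words that reveal the structure of the pattern generating them. The word $\sigma(\alpha)$ is the product of the images of the individual symbols of $\alpha$. We call these factors the *$\sigma$-blocks*.

**Definition 1 (Anchor).** *Let $\alpha$ be a pattern and $\sigma$ a morphism. An anchor of $v\in\mathrm{var}(\alpha)$ is a non-empty factor of $\sigma(v)$ that occurs exactly $|\alpha|_v$ times in $\sigma(\alpha)$.*

Thus an anchor of $v$ occurs once in every $\sigma$-block of $v$ and nowhere else.

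**Lemma 1.** *Let $\sigma(\alpha)=\tau(\beta)$. Suppose that, for every $v\in\mathrm{var}(\alpha)$, the word $\sigma(v)$ contains no letter of $\Gamma$, and that $F_v$ is a set of at least $|\beta|$ anchors of $v$ that do not overlap in $\sigma(v)$.*

1. *There is a morphism $\psi$ with $\psi(\beta)=\alpha$.*
2. *If $\beta=\alpha$ is succinct, one can select $f_v\in F_v$ for all $v$ so that the following holds at every variable position of $\alpha$. The $\tau$-block at this position contains the selected anchor of the $\sigma$-block at this position, and no other occurrence of a selected anchor.*

*Proof.* There are at most $|\beta|-1$ boundaries between $\tau$-blocks. Each of them cuts at most one occurrence of a member of $F_v$. So we can select $f_v\in F_v$ none of whose occurrences is cut.

Read the selected anchors and the letters of $\Gamma$ in $\sigma(\alpha)$ from left to right, writing $v$ for $f_v$. The result is $\alpha$. For $u\in\mathrm{var}(\beta)$ let $\psi(u)$ be the result of reading $\tau(u)$ in the same way. Since no selected anchor is cut, $\psi(\beta)=\alpha$.

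If $\beta=\alpha$ is succinct, then $\psi$ is the identity by Fact 2. Hence every $\tau$-block of a variable contains exactly one selected anchor, and the $i$-th such block contains the $i$-th of these anchors. □

**Definition 2 (Marked variable).** *Let $\alpha$ be a pattern and $\phi$ a morphism. A symbol is private to $x\in\mathrm{var}(\alpha)$ if it occurs exactly once in $\phi(x)$ and in no $\phi(v)$ with $v\in\mathrm{var}(\alpha)\setminus\{x\}$. Let $\mathrm{priv}(\phi)$ be the set of variables of $\alpha$ that have a private symbol. A word $w\in L(\alpha)$ marks $x$ if $x\in\mathrm{priv}(\sigma)$ for every substitution $\sigma$ with $\sigma(\alpha)=w$.*

Let $\mathrm{var}(\alpha)=\{x_1,\dots,x_n\}$, let $N\ge1$, and let $Z\subseteq\mathrm{var}(\alpha)$ with $|Z|\le q-2$. Choose distinct letters $c_i\in\Delta\setminus\{\mathtt a,\mathtt b\}$ for the $x_i\in Z$, and put $c_i:=e$ for the other variables. We define

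$$\sigma_{N,Z}(x_i):=\Big(\prod_{j=1}^{N}\mathtt a\,\mathtt b^{2Ni+j}\,\mathtt a\Big)\;c_i\;\Big(\prod_{j=N+1}^{2N}\mathtt a\,\mathtt b^{2Ni+j}\,\mathtt a\Big).$$

All exponents are distinct, so every segment $\mathtt a\,\mathtt b^{2Ni+j}\,\mathtt a$ is an anchor of $x_i$.

**Lemma 2.**

1. *If $|\beta|\le N$ and $\sigma_{N,Z}(\alpha)\in L(\beta)$, then $L(\alpha)\subseteq L(\beta)$.*
2. *Let $Q$ be a finite set of patterns with $L(\alpha)\not\subseteq L(\beta)$ for all $\beta\in Q$. Then $L(\alpha)\setminus L(Q)$ is non-empty, and it is infinite if $\alpha$ contains a variable.*
3. *If $\alpha$ is succinct and $N\ge|\alpha|$, then $\sigma_{N,Z}(\alpha)$ marks every variable of $Z$.*

*Proof.* Part 1 follows from Lemma 1(1). By part 1, the word $\sigma_{N,\emptyset}(\alpha)$ lies outside $L(Q)$ for all large $N$, which gives part 2.

For part 3 let $\tau(\alpha)=\sigma_{N,Z}(\alpha)$. Apply Lemma 1(2) once to the first $N$ segments of each variable and once to the last $N$. At every occurrence of $x_i\in Z$, the $\tau$-block contains a segment on each side of the letter $c_i$ of the corresponding $\sigma_{N,Z}$-block. Hence it contains this letter. These are all the occurrences of $c_i$ in the word, so $c_i$ is private to $x_i$ under $\tau$. □

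Private symbols determine whether a morphism preserves the language.

**Lemma 3.** *Let $\alpha$ be succinct, and let $\phi$ map $\mathrm{var}(\alpha)$ into $X^*$, with $\phi(\alpha)\neq e$.*

1. *$\mathrm{priv}(\tau\circ\phi)\subseteq\mathrm{priv}(\phi)$ for every morphism $\tau$.*
2. *$L(\phi(\alpha))=L(\alpha)$ if and only if $\mathrm{priv}(\phi)=\mathrm{var}(\alpha)$.*
3. *Let $\Gamma=\emptyset$ and $x\in\mathrm{var}(\alpha)$. Let $\phi_1,\dots,\phi_r$, $r\ge0$, be morphisms into $X^*$ or $\Sigma^*$ with $x\notin\mathrm{priv}(\phi_i)$ for all $i$. Then there is a pattern $\beta$ with $L(\beta)\subset L(\alpha)$ such that every $\phi_i(\alpha)$ is a morphic image of $\beta$.*

*Proof.* 1. A symbol private to $x$ under $\tau\circ\phi$ lies in $\tau(z)$ for some variable $z$ of $\phi(x)$. A second occurrence of $z$ in any of the words $\phi(v)$ would produce a second occurrence of that symbol. So $z$ is private to $x$ under $\phi$.

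2. If every $v$ has a private variable, map one such variable to $v$ and erase all remaining variables. This maps $\phi(\alpha)$ to $\alpha$, so the languages are equal. Conversely, equality gives $\psi$ with $\psi(\phi(\alpha))=\alpha$. By Fact 2, $\psi\circ\phi$ is the identity, and part 1 applies.

3. Add the morphism $\phi_0$ with $\phi_0(v)=\mathtt{aa}$ for all $v$. Rename the symbols in the images of each $\phi_i$ injectively into variables, using disjoint sets of variables for different $i$. Call the results $\phi_i'$, and put $\phi'(v):=\phi_0'(v)\cdots\phi_r'(v)$ and $\beta:=\phi'(\alpha)$. Each $\phi_i(\alpha)$ arises from $\beta$ by erasing and renaming. Since $x\notin\mathrm{priv}(\phi')$, part 2 gives $L(\beta)\subset L(\alpha)$. □

## 4 Non-Learnable Subclasses in Every Interval

Throughout this section $\Gamma=\emptyset$, so that $q=|\Sigma|$. We first generalize the passe-partouts of [Rei02], which are the case $r=1$ of the next definition.

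**Definition 3 (Cover).** *Let $W\subseteq L(\alpha)$ be finite. An $r$-cover for $\alpha$ and $W$ consists of patterns $\beta_1,\dots,\beta_r$, not necessarily distinct, such that $L(\beta_i)\subset L(\alpha)$ for all $i$ and $W\subseteq L(\beta_1)\cup\dots\cup L(\beta_r)$.*

By Lemma 2(2), the union of a cover is a proper subset of $L(\alpha)$. Hence $W$ is a telltale for $L(\alpha)$ in $\mathcal U_r$ if and only if there is no $r$-cover.

**Lemma 4.** *Let $\alpha$ be succinct and $W\subseteq L(\alpha)$ finite. There is an $r$-cover for $\alpha$ and $W$ if and only if there is $Z\subseteq\mathrm{var}(\alpha)$, $1\le|Z|\le r$, such that no word of $W$ marks all variables of $Z$.*

*Proof.* Given a cover, write $\beta_i=\phi_i(\alpha)$ and choose a variable $v_i\notin\mathrm{priv}(\phi_i)$ by Lemma 3(2). By Lemma 3(1), no word of $L(\beta_i)$ marks $v_i$. So $Z:=\{v_1,\dots,v_r\}$ is as required.

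Conversely, let $Z$ be given and fix $x\in Z$. Every word of $W$ that does not mark $x$ is generated by a substitution $\sigma$ with $x\notin\mathrm{priv}(\sigma)$. Lemma 3(3) gives a pattern $\beta_x$ that generates all these words and satisfies $L(\beta_x)\subset L(\alpha)$. The patterns $\beta_x$, $x\in Z$, form a cover. □

Let $\pi_n:=x_1^2x_2^2\cdots x_n^2$. Its only non-empty square factors are the $x_i^2$. A morphism fixing $\pi_n$ therefore has images of length at most one, and so it is the identity. By Fact 2, $\pi_n$ is succinct.

**Lemma 5.** *Let $Z$ consist of $q-1$ variables of $\pi_n$, and suppose that $x_i,x_{i+1}\notin Z$ for some $i<n$. Then no word of $L(\pi_n)$ marks all variables of $Z$. Consequently, $\pi_{q+1}$ has a $(q-1)$-cover for every finite subset of its language.*

*Proof.* Suppose that $w=\sigma(\pi_n)$ marks all of $Z$. Then $q-1$ distinct letters are private to variables of $Z$, so $\sigma(x_i)$ and $\sigma(x_{i+1})$ are powers of the one remaining letter. Hence $\sigma(x_i^2x_{i+1}^2)$ is a square, and $w$ is a product of $n-1$ squares. An empty square can be inserted at any place of this product. Thus $w$ marks no variable at all, a contradiction. The last assertion follows from Lemma 4 with $Z=\{x_3,\dots,x_{q+1}\}$. □

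We want to move this example into an arbitrary interval. For this we need morphisms whose blocks cannot be shifted.

**Lemma 6.** *Let $\alpha$ be succinct and let $\sigma$ be a morphism such that every $\sigma(v)$, $v\in\mathrm{var}(\alpha)$, contains $|\alpha|$ non-overlapping anchors of $v$. Suppose that the words $\sigma(v)$ have pairwise distinct first symbols and pairwise distinct last symbols. Then $\tau(\alpha)=\sigma(\alpha)$ implies that $\tau$ and $\sigma$ agree on $\mathrm{var}(\alpha)$.*

*Proof.* By Lemma 1(2), the $\tau$-block and the $\sigma$-block at an occurrence of $v$ share an occurrence of $f_v$, and $f_v$ occurs only once in each of them. So the displacements of the left and the right end of the $\tau$-block against those of the $\sigma$-block depend only on $v$. Call them $d_1(v)$ and $d_2(v)$, with positive values pointing to the right. We have $d_2(u)=d_1(v)$ for every factor $uv$ of $\alpha$. Moreover, $d_1$ vanishes on the first variable of $\alpha$ and $d_2$ on the last.

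Suppose that $d_1(v)>0$. Then $\alpha$ does not begin with $v$. Let $U$ be the set of variables that immediately precede some occurrence of $v$. For $u\in U$ we have $d_2(u)>0$. So $\alpha$ does not end with $u$, and a fixed position of $\tau(u)$ always holds the first symbol of the next $\sigma$-block. As first symbols are distinct, every occurrence of $u$ is followed by $v$. The last occurrence of $v$ shows that $v\notin U$. Now the morphism that erases $v$, maps each $u\in U$ to $uv$ and fixes the other variables maps $\alpha$ to itself. This contradicts Fact 2.

The mirror argument, using last symbols, excludes $d_2(u)<0$. Hence no boundary between blocks is displaced in either direction. □

The next lemma is the core of this section. For a pattern $\kappa$ with a distinguished variable $\xi$, let $\kappa[\gamma]$ be the result of replacing $\xi$ by the pattern $\gamma$, whose variables are first renamed so that they do not occur in $\kappa$. Then

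$$L(\kappa[\gamma])=\{\sigma(\kappa)\mid\sigma\text{ is a substitution with }\sigma(\xi)\in L(\gamma)\}.\tag{1}$$

**Lemma 7.** *Let $L(\beta)\subset L(\alpha)$ and $N_0\ge1$. There is a pattern $\kappa$ with a distinguished variable such that, for all patterns $\gamma,\gamma',\rho$:*

1. *$L(\beta)\subseteq L(\kappa[\gamma])\subseteq L(\alpha)$.*
2. *If $|\rho|\le N_0$ and $L(\kappa[\gamma])\subseteq L(\rho)$, then $L(\alpha)\subseteq L(\rho)$.*
3. *$L(\kappa[\gamma])\subseteq L(\kappa[\gamma'])$ if and only if $L(\gamma)\subseteq L(\gamma')$.*

*Proof.* We may assume that $\alpha$ is succinct. Write $\beta=\phi(\alpha)$ and choose $x\in\mathrm{var}(\alpha)\setminus\mathrm{priv}(\phi)$ by Lemma 3(2). Let

$$N:=\max\{N_0,\ |\alpha|,\ 2|\phi(x)|+5\}.$$

Take new variables $\xi$, $z$ and $y_v$ for $v\in\mathrm{var}(\alpha)$. With $\eta_x:=\xi\xi$ and $\eta_v:=e$ for $v\ne x$, define

$$\Phi(v):=y_v\,\phi(v)\,y_v\,\eta_v\prod_{i=1}^N\big(y_v\,z^i\,y_v\big),\qquad\kappa:=\Phi(\alpha).$$

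Let $\Phi_\gamma$ result from $\Phi$ by replacing $\xi$ with $\gamma$, so that $\kappa[\gamma]=\Phi_\gamma(\alpha)$. The segments $y_vz^iy_v$ are $N$ non-overlapping anchors of $v$ under $\Phi_\gamma$.

The pattern $\kappa[\gamma]$ is an image of $\alpha$, and erasing all its variables outside $\mathrm{var}(\beta)$ gives $\beta$. This proves part 1. Part 2 follows from Fact 1 and Lemma 1(1). The "if" direction of part 3 follows from (1).

Now let $L(\kappa[\gamma])\subseteq L(\kappa[\gamma'])$, and choose $\psi$ with $\psi(\kappa[\gamma'])=\kappa[\gamma]$. Define $\chi(\xi):=\psi(\gamma')$, and let $\chi$ agree with $\psi$ on the other variables of $\kappa$. Then $\chi(\Phi(\alpha))=\Phi_\gamma(\alpha)$. Since $\Phi_\gamma(v)$ begins and ends with $y_v$, Lemma 6 yields

$$\chi(\Phi(v))=\Phi_\gamma(v)\quad\text{for all }v\in\mathrm{var}(\alpha).\tag{2}$$

Put $y:=y_x$. Both $\Phi(x)$ and $\Phi_\gamma(x)$ contain $y$ exactly $2N+2$ times. We determine which variables of $\Phi(x)$ produce the occurrences of $y$ in $\Phi_\gamma(x)$.

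- The variable $z$ occurs $N(N+1)/2>2N+2$ times in $\Phi(x)$. Hence $\chi(z)$ does not contain $y$.
- Let $u$ be $\xi$ or a variable of $\phi(x)$. As $x\notin\mathrm{priv}(\phi)$, the variable $u$ occurs at least twice in the words $\Phi(v)$ taken together. Each segment $yz^iy$ occurs only once in the words $\Phi_\gamma(v)$ taken together. By (2), $\chi(u)$ is therefore a factor of $\Phi_\gamma(x)$ containing no complete segment. Such a factor contains $y$ at most three times.

The variables other than $y$ thus produce at most $3(|\phi(x)|+2)<2N+2$ occurrences of $y$. So $\chi(y)$ contains $y$. By counting, it contains $y$ exactly once, and the other variables of $\Phi(x)$ produce no $y$. Since $\Phi(x)$ and $\Phi_\gamma(x)$ both begin and end with $y$, we obtain $\chi(y)=y$.

Comparing the factors between the second and the third $y$ gives $\chi(\xi)^2=\gamma^2$. Hence $\psi(\gamma')=\gamma$, and $L(\gamma)\subseteq L(\gamma')$. □

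**Lemma 8.** *Let $L(\beta)\subset L(\alpha)$, and let $R$ be a finite set of patterns with $L(\alpha)\not\subseteq L(\rho)$ for all $\rho\in R$. There is a pattern $\lambda$ such that*

1. *$L(\beta)\subseteq L(\lambda)\subset L(\alpha)$,*
2. *$L(\lambda)\not\subseteq L(\rho)$ for all $\rho\in R$, and*
3. *for every finite $W\subseteq L(\lambda)$ there is a cover $\mu_1,\dots,\mu_{q-1}$ for $\lambda$ and $W$ with $L(\beta)\subseteq L(\mu_i)$ for all $i$.*

*Proof.* Take $\kappa$ from Lemma 7, with $N_0$ at least the length of every member of $R$, and put $\lambda:=\kappa[\pi_{q+1}]$. Since $L(x_1)\not\subseteq L(\pi_{q+1})$, the subset $L(\kappa[x_1])$ of $L(\alpha)$ is not contained in $L(\lambda)$. Parts 1 and 2 now follow from Lemma 7.

By (1), the words of $W$ are generated from $\kappa$ with values of $\xi$ in some finite set $V\subseteq L(\pi_{q+1})$. Lemma 5 gives a cover $\gamma_1,\dots,\gamma_{q-1}$ for $\pi_{q+1}$ and $V$. By (1) and Lemma 7, the patterns $\mu_i:=\kappa[\gamma_i]$ satisfy part 3. □

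For $q=2$ this shows that every interval contains a language without a telltale. It confirms, in an order-theoretic sense, the impression recorded in [Rei02] that such languages are frequent. The lemma can also be iterated, at a cost of $q-2$ additional patterns per step.

**Theorem 1.** *Let $|\Sigma|=q\ge2$, and let $\alpha,\beta$ be terminal-free patterns with $L(\beta)\subset L(\alpha)$. If $\ell(q-2)<k$, then no $\ell$-list learner succeeds on $\mathcal U_k[\beta,\alpha]$.*

*Proof.* Suppose that $S$ succeeds. Say that a finite sequence $s$ of words of $K$ *locks* $K$ if $S(s')$ contains a finite variant of $K$ for every extension $s'$ of $s$ by words of $K$, including $s'=s$. For $K$ in the class, every finite sequence of words of $K$ extends to one that locks $K$. Otherwise we could alternately pass to an extension on which $S$ fails and append the next word of $K$. This would give a text for $K$ on which $S$ fails infinitely often.

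For $j=0,\dots,\ell$ we construct patterns $\alpha_j,\beta_j$ and a set $R_j$ of at most $j(q-2)$ patterns such that

- $L(\beta)\subseteq L(\beta_j)\subset L(\alpha_j)\subseteq L(\alpha)$ and $L(R_j)\subseteq L(\alpha)$, and
- $L(\alpha_j)\not\subseteq L(\rho)$ for all $\rho\in R_j$.

We start with $\alpha_0:=\alpha$, $\beta_0:=\beta$ and $R_0:=\emptyset$. At stage $j$, Lemma 8 applied to $\beta_j,\alpha_j,R_j$ gives a pattern $\lambda_j$. Put

$$K_j:=L(R_j)\cup L(\lambda_j).$$

This is a union of at most $j(q-2)+1\le k$ pattern languages, so $K_j\in\mathcal U_k[\beta,\alpha]$. Choose a sequence $s_j$ locking $K_j$. For $j>0$ choose it as an extension of $s_{j-1}$, whose words lie in $K_j$, as shown next.

If $j<\ell$, let $W$ be the set of words of $s_j$ that lie in $L(\lambda_j)$. Take $\mu_1,\dots,\mu_{q-1}$ from Lemma 8(3), and put

$$\alpha_{j+1}:=\lambda_j,\qquad\beta_{j+1}:=\mu_1,\qquad R_{j+1}:=R_j\cup\{\mu_2,\dots,\mu_{q-1}\}.$$

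The conditions above are preserved, and $K_{j+1}\subseteq K_j$. Since $L(\mu_1)\subseteq L(\lambda_{j+1})$, all words of $s_j$ lie in $K_{j+1}$. No pattern in $R_{j+1}\cup\{\lambda_{j+1}\}$ generates all of $L(\lambda_j)$. By Lemma 2(2), the set $K_j\setminus K_{j+1}$ is therefore infinite.

For every $j$, the sequence $s_\ell$ extends $s_j$ by words of $K_j$. Hence $S(s_\ell)$ contains a finite variant of each of $K_0,\dots,K_\ell$. Any two of these $\ell+1$ languages differ in infinitely many words, contradicting $|S(s_\ell)|\le\ell$. □

**Corollary 1.** *Let $|\Sigma|=2$, and let $\alpha,\beta$ be terminal-free with $L(\beta)\subset L(\alpha)$. The terminal-free extended pattern languages between $L(\beta)$ and $L(\alpha)$ are not identified by any finite team.*

The same holds for more general prior knowledge. Call a subclass of $\mathcal U_1$ *finitely specified* if it consists of all $K\in\mathcal U_1$ satisfying a fixed Boolean combination of finitely many conditions $K\subseteq L(\rho)$ and $L(\rho)\subseteq K$, where the $\rho$ are terminal-free patterns. Membership conditions are included: for $w\ne e$, the condition $w\in K$ is equivalent to $L(\rho)\subseteq K$, where $\rho$ arises from $w$ by reading its letters as variables.

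**Theorem 2.** *Let $|\Sigma|=2$. A finitely specified class is learnable if and only if it is finite. If it is infinite, then no $\ell$-list learner succeeds on it, for any $\ell$.*

*Proof.* Finite classes are learnable by Fact 3. Let the class be infinite, and let $B$ be the set of patterns in its specification. Only finitely many languages have patterns of a given length. So the class contains some $L(\alpha)$ with $\alpha$ succinct and $|\alpha|>\sum_{\rho\in B}|\rho|$.

For every $\rho\in B$ with $L(\rho)\subseteq L(\alpha)$ fix $\phi_\rho$ with $\phi_\rho(\alpha)=\rho$. A variable private to $v$ occurs $|\alpha|_v$ times in $\rho$, and hence

$$\sum_{v\in\mathrm{priv}(\phi_\rho)}|\alpha|_v\le|\rho|.$$

Thus some variable $x$ of $\alpha$ belongs to none of the sets $\mathrm{priv}(\phi_\rho)$. With $N:=|\alpha|$ we also have $\mathrm{priv}(\sigma_{N,\emptyset})=\emptyset$. Lemma 3(3) gives a pattern $\beta$ with $L(\beta)\subset L(\alpha)$ such that $L(\beta)$ contains the word $\sigma_{N,\emptyset}(\alpha)$ and all these languages $L(\rho)$.

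Let $K\in\mathcal U_1[\beta,\alpha]$ and $\rho\in B$. By construction, $L(\rho)\subseteq K$ if and only if $L(\rho)\subseteq L(\alpha)$. By Lemma 2(1), $K\subseteq L(\rho)$ if and only if $L(\alpha)\subseteq L(\rho)$. So the class contains all of $\mathcal U_1[\beta,\alpha]$, and Theorem 1 applies. □

## 5 The Exact Number of Learners

We now show that the cost of $q-2$ patterns per step cannot be reduced. In the next two lemmas $\Gamma$ is arbitrary and $q\ge3$. A finite non-empty set of patterns is *reduced* if its members are succinct and their languages are pairwise incomparable. By Fact 1 this property is decidable. Every language in $\mathcal U_k(\Sigma,\Gamma)$ is generated by a reduced set of at most $k$ patterns.

**Lemma 9.** *From a reduced set $P$ one can compute a finite set $T_P\subseteq L(P)$ such that every finite set $Q$ of patterns with $T_P\subseteq L(Q)\subset L(P)$ satisfies $|Q|\ge|P|+q-2$.*

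*Proof.* Let $N$ be the maximal length of a pattern in $P$, and put

$$T_\alpha:=\{\sigma_{N,Z}(\alpha)\mid Z\subseteq\mathrm{var}(\alpha),\ |Z|\le q-2\},\qquad T_P:=\bigcup_{\alpha\in P}T_\alpha.$$

Given $Q$, let $Q_\alpha$ consist of those $\beta\in Q$ whose language meets $T_\alpha$. Then $T_\alpha\subseteq L(Q_\alpha)$, so $Q_\alpha\neq\emptyset$.

Let $\beta\in Q_\alpha$. By Lemma 2(2), $L(\beta)\subseteq L(\alpha')$ for some $\alpha'\in P$. For any such $\alpha'$ the language $L(\alpha')$ meets $T_\alpha$. Lemma 2(1) gives $L(\alpha)\subseteq L(\alpha')$, and so $\alpha'=\alpha$. Thus $L(\beta)\subseteq L(\alpha)$, and the sets $Q_\alpha$ are pairwise disjoint.

Since $L(Q)\ne L(P)$, there is $\alpha\in P$ with $L(\beta)\subset L(\alpha)$ for all $\beta\in Q_\alpha$. It remains to show that $|Q_\alpha|\ge q-1$. For $\beta\in Q_\alpha$ write $\beta=\phi_\beta(\alpha)$. The pattern $\beta$ generates a word of $T_\alpha$, which has exactly as many letters from $\Gamma$ as $\alpha$ has. Hence $\phi_\beta$ maps $\mathrm{var}(\alpha)$ into $X^*$. By Lemma 3(2) there is a variable $x_\beta\notin\mathrm{priv}(\phi_\beta)$ of $\alpha$.

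Suppose that $|Q_\alpha|\le q-2$, and put $Z:=\{x_\beta\mid\beta\in Q_\alpha\}$. Then $\sigma_{N,Z}(\alpha)=\tau(\beta)$ for some $\beta\in Q_\alpha$ and some substitution $\tau$. Lemmas 2(3) and 3(1) yield $x_\beta\in\mathrm{priv}(\tau\circ\phi_\beta)\subseteq\mathrm{priv}(\phi_\beta)$, a contradiction. □

**Lemma 10.** *If $\ell(q-2)\ge k$, then a team of $\ell$ strategies identifies $\mathcal U_k(\Sigma,\Gamma)$.*

*Proof.* For $1\le j\le\ell$ consider the class of all $L(P)$ with $P$ reduced and

$$(j-1)(q-2)<|P|\le j(q-2).$$

This class is effectively indexed by these sets $P$, and membership is uniformly decidable. Any two such sets $P,Q$ satisfy $|Q|<|P|+q-2$. By Lemma 9, $T_P$ is a telltale for $L(P)$ in the class, which is therefore learnable by Fact 3. Together the $\ell$ classes contain $\mathcal U_k(\Sigma,\Gamma)$. □

We arrive at the main result.

**Theorem 3.** *Let $|\Sigma|=q\ge2$ and $k,\ell\ge1$. Let $\mathcal L$ be the class $\mathcal U_k$ or any interval $\mathcal U_k[\beta,\alpha]$ with $L(\beta)\subset L(\alpha)$. The following statements are equivalent:*

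1. *A team of $\ell$ strategies identifies $\mathcal L$.*
2. *Some $\ell$-list learner succeeds on $\mathcal L$.*
3. *$\ell(q-2)\ge k$.*

*In particular, $\mathcal L$ is learnable if and only if $q\ge k+2$.*

*Proof.* Statement 1 implies statement 2 by definition. Statement 2 implies statement 3 by Theorem 1, noting that $\mathcal U_k$ contains the interval $\mathcal U_k[x_1^2,x_1]$. Statement 3 forces $q\ge3$ and implies statement 1 by Lemma 10. □

The familiar connection between teams and randomization (cf. [Pit89]) gives the optimal success probability. A *randomized learner* is a randomly chosen $1$-list learner, where the events considered below are assumed to be measurable. It *achieves probability $p$* on a class if, for every text for every language $K$ of the class, with probability at least $p$ almost all its hypotheses are finite variants of $K$.

**Corollary 2.** *For $\mathcal L$ as in Theorem 3, the largest achievable probability is $1/\lceil k/(q-2)\rceil$ if $q\ge3$, and it is $0$ if $q=2$.*

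*Proof.* For $q\ge3$ the stated value is achieved by choosing a member of a smallest team uniformly at random.

Conversely, let $p$ be achieved and let $0<p'<p$. For a finite sequence $s$, list all $K\in\mathcal L$ such that the hypothesis on $s$ is a finite variant of $K$ with probability greater than $p'$. By Lemma 2(2), distinct languages of $\mathcal U_k$ differ in infinitely many words. So these events are disjoint, and the list has fewer than $1/p'$ members. By Fatou's lemma, on every text the list contains the target from some point on. If $p$ exceeded the stated value, we could choose $p'$ above that value too, contradicting Theorem 3. □

The number $q-2$ also governs the amount of data in the learnable case. The *covering number* $C(n,t,k)$ is the least number of $t$-element subsets of an $n$-element set such that every $k$-element subset lies in one of them.

**Theorem 4.** *Let $|\Sigma|=q\ge k+2$ and $n\ge2q$. The language of every succinct terminal-free pattern with $n$ variables has a telltale in $\mathcal U_k$ with at most $C(n,q-2,k)$ words. The language $L(\pi_n)$ has no smaller telltale. For $k=1$ this number is $\lceil n/(q-2)\rceil$.*

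*Proof.* By Lemma 4 and the remark after Definition 3, a finite subset of $L(\alpha)$ is a telltale if and only if any $k$ variables are marked together by one of its words. By Lemma 2(3), the words $\sigma_{|\alpha|,Z}(\alpha)$ have this property when $Z$ ranges over an optimal covering family.

In $\pi_n$, any set of $q-1$ variables misses one of the $q$ pairs $\{x_{2i-1},x_{2i}\}$, $1\le i\le q$. By Lemma 5, every word therefore marks at most $q-2$ variables. So the sets of variables marked by the words of a telltale can be enlarged to a covering family of $(q-2)$-element sets. □

## 6 Patterns with Terminals

Lemma 10 counts only the letters that are not admitted as terminals. We now show that the other letters are indeed of no help. As in [Rei04b], the mechanism is that a terminal can move onto a substituted copy of the same letter. Our pattern does this for all letters of $\Gamma$ at once.

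Let $\Gamma=\{\mathtt c_1,\dots,\mathtt c_m\}$ with $m\ge1$. Put $u_m:=e$ and $v_1:=e$, and let all other symbols below, apart from the $\mathtt c_i$, be distinct variables:

$$A_i:=z_i\,(p_i\,\mathtt c_i\,p_i')^2\,(u_i\,\xi\,v_i)^2\quad(1\le i\le m),$$

$$B_i:=y_i\,u_i\,\xi\,v_{i+1}\,y_i'\quad(1\le i<m),$$

$$\Lambda:=\prod_{i=1}^m(A_i\,\mathtt c_1)\ \prod_{i=1}^{m-1}(B_i\,\mathtt c_1).$$

For $w\in\Delta^*$ let $h(w)$ result from $\Lambda$ by substituting $w$ for $\xi$ and erasing all other variables.

**Lemma 11.**

1. *If $\sigma$ is a substitution and $\sigma(\xi)$ contains a letter of $\Gamma$, then $\sigma(\Lambda)=\tau(\Lambda)$ for a substitution $\tau$ with $\tau(\xi)=e$.*
2. *If $w\in\Delta^*$ and $\tau(\Lambda)=h(w)$, then $\tau(\xi)=w$.*

*Proof.* 1. Let $\sigma(\xi)$ contain $\mathtt c_i$, and write $\sigma(u_i\xi v_i)=w'\mathtt c_iw''$. Let $\tau$ erase $u_i$, $\xi$ and $v_i$, and put

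$$\tau(z_i):=\sigma\big(z_i(p_i\mathtt c_ip_i')^2\big),\qquad\tau(p_i):=w',\qquad\tau(p_i'):=w'',$$

$$\tau(u_j):=\sigma(u_j\xi)\ \text{ for }j<i,\qquad\tau(v_j):=\sigma(\xi v_j)\ \text{ for }j>i,$$

$$\tau(y_{i-1}'):=\sigma(v_iy_{i-1}')\ \text{ if }i>1,\qquad\tau(y_i):=\sigma(y_iu_i)\ \text{ if }i<m.$$

On all other variables let $\tau$ agree with $\sigma$. The first line ensures $\tau(A_i)=\sigma(A_i)$. The second line preserves the images of all other $A_j$ and of all $B_j$ with $j\notin\{i-1,i\}$. Together with the third line it also preserves those of $B_{i-1}$ and $B_i$.

2. The word $h(w)$ has exactly as many letters from $\Gamma$ as $\Lambda$. So the terminals of $\Lambda$ are matched with these letters in order. This gives $\tau(A_i)=\mathtt c_i\mathtt c_iww$ with $\tau(z_ip_ip_i')=e$, and $\tau(B_i)=w$. Hence $\tau(u_i\xi v_i)=w$ for $i\le m$, and $|\tau(u_i\xi v_{i+1})|\le|w|$ for $i<m$. Since $u_m=v_1=e$,

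$$|\tau(\xi)|=\sum_{i=1}^m|\tau(u_i\xi v_i)|-\sum_{i=1}^{m-1}|\tau(u_i\xi v_{i+1})|\ge|w|.$$

As $\tau(\xi)$ is a factor of $w$, it equals $w$. □

**Theorem 5.** *Let $\Sigma$ be finite with $|\Sigma|\ge2$, let $\Gamma\subseteq\Sigma$ be arbitrary, and let $q:=|\Sigma\setminus\Gamma|\ge0$ and $k,\ell\ge1$. If $\ell(q-2)\ge k$, then a team of $\ell$ strategies identifies $\mathcal U_k(\Sigma,\Gamma)$. Otherwise no $\ell$-list learner succeeds on this class.*

*Proof.* The first assertion is Lemma 10. For the second we may assume $q\ge2$, since otherwise we can shrink $\Gamma$, and with it the class, until $q=2$. By Theorem 3 we may also assume $\Gamma\neq\emptyset$.

For $K\subseteq\Delta^*$ put $\widehat K:=\{\sigma(\Lambda)\mid\sigma(\xi)\in K\}$, where $\sigma$ ranges over substitutions into $\Sigma^*$. Let $\gamma$ be terminal-free. Then $e\in L_\Delta(\gamma)=L_\Sigma(\gamma)\cap\Delta^*$, so Lemma 11(1) gives $L_\Sigma(\Lambda[\gamma])=\widehat{L_\Delta(\gamma)}$. Hence $K\mapsto\widehat K$ maps $\mathcal U_k(\Delta,\emptyset)$ into $\mathcal U_k(\Sigma,\Gamma)$. By Lemma 11(2), $h$ is injective and $h^{-1}(\widehat K)=K$.

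A text for $K$ can be converted, while it is read, into a text for $\widehat K$, by dovetailing its words with all values of the other variables of $\Lambda$. Suppose that an $\ell$-list learner succeeds on $\mathcal U_k(\Sigma,\Gamma)$. Run it on the converted text and replace each hypothesis $H$ by $h^{-1}(H)$. This turns finite variants of $\widehat K$ into finite variants of $K$. We obtain an $\ell$-list learner succeeding on $\mathcal U_k(\Delta,\emptyset)$, and Theorem 3 gives $\ell(q-2)\ge k$. □

The negative results of [Rei04b] are the cases $k=\ell=1$, $\Gamma=\Sigma$ and $|\Sigma|\in\{3,4\}$.

## 7 Concluding Remarks

The proofs explain the special role of the binary alphabet. In the worst case, two letters are needed to fix how a word is parsed, and each further letter can mark one variable. A word can therefore test $q-2$ competing patterns at once, and a learner can handle $q-2$ consecutive union sizes. Over two letters nothing is left for marking, and by Lemma 7 this failure recurs in every interval.

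The statement about intervals does not carry over to arbitrary patterns with terminals. For instance, no extended pattern language lies strictly between $L(x_1\mathtt c\,x_2)$ and $L(x_1)$. We leave open which intervals of patterns with terminals are learnable. We have also made no attempt to bound the running time of the optimal teams.
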